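\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathsf A}
\newcommand{\dd}{\mathsf d}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ez}{\mathsf E}
\newcommand{\PV}{\mathbf P}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{The Entanglement Needed to Improve Zero-Rate Reliability: Two Channel Uses for Almost Every Channel, Unboundedly Many for Very Noisy Qubit Depolarizing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product codewords turn a quantum channel into a classical-quantum (CQ) channel, whose reliability at zero rate is Holevo's expurgated exponent. We prove three results on the least number $k^*$ of channel uses that must be entangled, in blocks common to all codewords, to exceed this value.

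The first is that $k^*=2$ for every channel outside an algebraic hypersurface, in all finite input and output dimensions of at least two. This includes almost every entanglement-breaking channel, although entanglement cannot increase the capacity of such channels.

The other two concern the qubit depolarizing channel that shrinks Bloch vectors by a factor $\lambda$. We show that $k^*$ is finite for every $0<\lambda<1$, with an explicit gain in the exponent, and that $k^*$ has exact order $\lambda^{-2}$ as $\lambda\to0$. Thus no fixed block length reveals whether entanglement helps, even for entanglement-breaking qubit channels.

In each case, at all sufficiently low positive rates, a typical random code over a finite entangled alphabet has a larger error exponent than the best code with separable codewords.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
Let $\N$ be a quantum channel from $\mathcal H_A$ to $\mathcal H_B$, of finite dimensions $d_A,d_B\ge2$. We assume that $\N$ has \emph{full rank}, meaning that its Choi matrix is positive definite. This excludes a set of channels of measure zero. It ensures that, for every $k$ and every unit vector $\psi\in\mathcal H_A^{\otimes k}$, the output
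\begin{align}
\sigma^\psi=\N^{\otimes k}(\kb\psi\psi)
\end{align}
is positive definite. Logarithms are natural, and $\PV=(P_X,P_Y,P_Z)$ denotes the Pauli matrices.

A code $\mathcal C_n$ of length $n$ and rate $R$ consists of $M_n=\lceil e^{nR}\rceil$ states on $\mathcal H_A^{\otimes n}$. Its average error probability under the best positive operator-valued measure (POVM) is $P_{\rm e}(\mathcal C_n)$. We call it a \emph{$k$-block code} if $n=kN$ and each codeword is a mixture of vectors $\psi_1\otimes\dots\otimes\psi_N$ with $\psi_j\in\mathcal H_A^{\otimes k}$. The $1$-block codes are the codes with separable codewords. The reliability function of $k$-block codes is
\begin{align}
E^{(k)}(R)=\limsup_{N\to\infty}-\frac1n\log\inf_{\mathcal C_n}P_{\rm e}(\mathcal C_n).
\end{align}

At low rates this function is governed by the affinity and its associated distance,
\begin{align}
\A(\psi,\psi')=\Tr\sqrt{\sigma^\psi}\sqrt{\sigma^{\psi'}},\qquad \dd(\psi,\psi')=-\log\A(\psi,\psi').
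\end{align}
For a probability measure $Q$ on the unit sphere of $\mathcal H_A^{\otimes k}$, define
\begin{align}\label{eq:Ek}
\bar\dd(Q)=\iint\dd(\psi,\psi')\,dQ(\psi)\,dQ(\psi'),\qquad \Ez_k=\frac1k\max_Q\bar\dd(Q).
\end{align}
The maximum exists because $\dd$ is continuous and the sphere is compact.

A finite alphabet of input states defines a CQ channel. Holevo \cite{holevo} proved the expurgated bound for such channels. Dalai \cite[Sec.~IX]{dalai}, extending \cite{sgb}, proved that it is tight at zero rate: if no two output states are orthogonal, the reliability function tends to $\max_Q\bar\dd(Q)$ as $R\downarrow0$, where $Q$ ranges over distributions on the alphabet. At high rates the CQ reliability function is known from \cite{dalai,renes,liyang,chengliu}. Cocco and Fonollosa \cite{cf}, following classical work on typical random codes \cite{bargforney,merhav}, showed that almost every i.i.d.\ code attains at least $E_{\rm ex}(2R,Q)+R$, where $E_{\rm ex}$ is the expurgated exponent. Typical random codes are therefore optimal over a CQ channel as $R\downarrow0$.

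Two remarks in \cite{cf} lead to the question studied here. One is that the CQ model also describes states that are prepared and then sent through a quantum channel. The other is that the capacity of a CQ channel needs no regularization, because the channel breaks entanglement. We ask whether the low-rate exponents of the CQ model are likewise the true limits of the underlying quantum channel.

For the capacity, product codewords suffice on entanglement-breaking channels \cite{shor}, on depolarizing channels \cite{king} and, by recent work, on all qubit channels \cite{wu}. They do not suffice in general \cite{hastings}. For the first two classes, the strong converse also holds against entangled codewords \cite{kw,wwy}. Hirche \emph{et al.} \cite{hirche} showed that entanglement does not improve the exponent for sending one of two messages through a measurement.

In the other direction, Bennett, Fuchs and Smolin \cite{bfs} found channels on which entanglement lowers the error probability of one bit sent in two uses. Superactivation of the zero-error capacity \cite{duan,cch} gives specially constructed channels on which entanglement makes the exponent infinite. Cheng and Berta \cite{chengberta} recently showed that the random coding exponent of entanglement-\emph{assisted} communication can be superadditive, even for a measurement channel. In the present paper the sender and receiver share no entanglement.

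\subsection{Contribution}
Taking product ensembles shows that $k\Ez_k$ is superadditive in $k$. Hence there is a threshold
\begin{align}
k^*(\N)=\inf\{k:\Ez_k>\Ez_1\}\in\{2,3,\dots,\infty\}
\end{align}
such that $\Ez_k=\Ez_1$ for $k<k^*$ and $\Ez_k>\Ez_1$ for $k\ge k^*$.

\subsubsection{First Contribution}
We prove that $k^*=2$ for almost every channel, in all dimensions $d_A,d_B\ge2$ (Theorem~\ref{th:generic}). The same holds for almost every entanglement-breaking channel. The proof gives a checkable sufficient condition, which we apply to a very noisy three-outcome qubit measurement.

\subsubsection{Second Contribution}
We prove that $k^*<\infty$ for the qubit depolarizing channel
\begin{align}
\N_\lambda(X)=\lambda X+(1-\lambda)\Tr(X)\,I/2
\end{align}
at every $0<\lambda<1$, and we bound the gain from below in closed form (Theorem~\ref{th:all}). The range covers entanglement-breaking channels ($\lambda\le1/3$) as well as channels arbitrarily close to the identity.

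\subsubsection{Third Contribution}
We prove that $c_0\lambda^{-2}<k^*(\N_\lambda)\le\lceil80\lambda^{-2}\rceil$ for all sufficiently small $\lambda$, where $c_0>0$ is an absolute constant (Theorem~\ref{th:threshold}). The lower bound is a converse that holds for arbitrary entangled states within a block. It gives the exact zero-rate reliability of $k$-block codes whenever $k\lambda^2\le c_0$.

All three results become statements about codes through the next lemma, which combines \cite{holevo,dalai,cf}.

\begin{lemma}\label{lem:root}
Let $\N$ have full rank and let $k\ge1$.
\begin{enumerate}
\item $E^{(k)}(R)\le\Ez_k$ for every $R>0$.
\item For every $E<\Ez_k$ there are a finitely supported $Q$ and an $R_0>0$ with the following property. If $0<R<R_0$ and all blocks of all codewords are drawn independently from $Q$, then
\begin{align}
\mathbb P\Big[\liminf_{N\to\infty}-\frac1n\log P_{\rm e}(\mathcal C_n)>E\Big]=1.
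\end{align}
\end{enumerate}
In particular, $\lim_{R\downarrow0}E^{(k)}(R)=\Ez_k$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Entangled Alphabets and POVM}
When $k\ge k^*$, we may take $E=\Ez_1$ in Lemma~\ref{lem:root}. An unexpurgated random code of positive rate then has a larger exponent than every sequence of separable codes of positive rate. Both may use any collective POVM, so the gain comes from the codewords. The entangled alphabet and its block length do not depend on $n$.

\section{First Result}\label{sec:first}
For positive definite $\rho,\sigma$ and real $t$, let
\begin{align}
S_t(\rho,\sigma)=\rho^{-1/4-it}\sqrt\sigma\,\rho^{-1/4+it},\qquad \beta(t)=\frac2{\cosh2\pi t}.
\end{align}
The operator $S_t$ is positive definite and factorizes over tensor products. The function $\beta$ is a probability density with $\int\beta(t)e^{ixt}dt=1/\cosh(x/4)$.

The derivative of the square root at $\rho$ in the direction $X$ is the solution $Y=\mathcal D_\rho(X)$ of $\sqrt\rho\,Y+Y\sqrt\rho=X$. Solving this equation in an eigenbasis of $\rho$ gives the standard representation
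\begin{align}\label{eq:der}
\Tr[\mathcal D_\rho(X)\sqrt\sigma]=\frac12\int\beta(t)\Tr[XS_t(\rho,\sigma)]\,dt.
\end{align}

Let $\mathcal L$ be the real affine space of linear maps, from operators on $\mathcal H_A$ to operators on $\mathcal H_B$, that preserve trace and Hermiticity. The full-rank channels form an open subset of $\mathcal L$.

\begin{theorem}\label{th:generic}
For all $d_A,d_B\ge2$ there is a nonzero polynomial on $\mathcal L$ such that $k^*(\N)=2$ for every full-rank channel $\N$ at which the polynomial does not vanish.
\end{theorem}

The entanglement-breaking channels have nonempty interior in $\mathcal L$, since all states near the maximally mixed state are separable \cite{zhsl}. The theorem therefore applies to almost every one of them.

\begin{proof}[Proof of Theorem~\ref{th:generic}]
For unit vectors $u,u'\in\mathcal H_A$ and a vector $v\perp u$, put
\begin{align}
h_{u,u',v}(t)=\frac{\Tr[\N(\kb vu)\,S_t(\sigma^u,\sigma^{u'})]}{\A(u,u')}.
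\end{align}
We first derive a necessary condition for $\Ez_2=\Ez_1$. Correlating two channel inputs classically does not change $\bar\dd$, but it can allow a small entangling perturbation to change $\bar\dd$ to first order.

\begin{lemma}\label{lem:crit}
Suppose that $\Ez_2=\Ez_1$, and let $Q$ attain $\Ez_1$. For all $u_1,u_1',u_2,u_2'$ in the support of $Q$ and all $v_1\perp u_1$, $v_2\perp u_2$,
\begin{align}\label{eq:crit}
\int\beta(t)\,h_{u_1,u_1',v_1}(t)\,h_{u_2,u_2',v_2}(t)\,dt=0.
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $\mathbf u=(u_1,u_2)$ have any law $\pi$ whose two marginals are $Q$. Since $\dd$ is additive over tensor products, the law of $u_1\otimes u_2$ has mean distance $2\Ez_1$. By hypothesis it is optimal for $k=2$.

Fix vectors $w_1,w_2$, and let $v_j$ be the projection of $w_j$ onto $u_j^\perp$. Write $\Gamma(\mathbf u,\mathbf u')$ for the integral in \eqref{eq:crit}, which is continuous in its arguments. For real $\eta$ and a continuous complex function $\chi$, replace $u_1\otimes u_2$ by the normalization of
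\begin{align}
u_1\otimes u_2+\eta\,\chi(\mathbf u)\,v_1\otimes v_2 .
\end{align}
The normalizing factor is $1+O(\eta^2)$. The outputs are uniformly positive definite, so we may differentiate under the integral in \eqref{eq:Ek}. By \eqref{eq:der} and the symmetry of $\dd$, the derivative of the mean distance at $\eta=0$ is
\begin{align}
-2\,{\rm Re}\iint\chi(\mathbf u)\,\Gamma(\mathbf u,\mathbf u')\,d\pi(\mathbf u')\,d\pi(\mathbf u).
\end{align}
Optimality makes this zero for every $\chi$. Hence
\begin{align}\label{eq:stationary}
\int\Gamma(\mathbf u,\mathbf u')\,d\pi(\mathbf u')=0\qquad\text{for all }\mathbf u\text{ in the support of }\pi.
\end{align}

Let $f_1,f_2$ be continuous real functions with zero mean under $Q$. For small $\varepsilon$, the measure $(1+\varepsilon f_1(u_1)f_2(u_2))\,dQ\,dQ$ has marginals $Q$ and the same support as $Q\times Q$. The coefficient of $\varepsilon$ in \eqref{eq:stationary} gives
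\begin{align}
\int\beta(t)\prod_{j=1}^2\Big(\int f_j(u')\,h_{u_j,u',v_j}(t)\,dQ(u')\Big)dt=0.
\end{align}
Take $f_j$ to be the difference of two continuous probability densities with respect to $Q$, concentrating at $u_j'$ and at $u_j$. The inner integral converges, uniformly in $t$ on compact sets and boundedly, to $h_{u_j,u_j',v_j}-h_{u_j,u_j,v_j}$. Finally, $h_{u,u,v}=0$, because $S_t(\rho,\rho)=I$ and $\Tr\N(\kb vu)=0$.
\end{proof}

We now show that, for a generic channel, no pair of inputs with distinct outputs satisfies \eqref{eq:crit}. Let $\mathcal I$ be the set of triples $(\N,\kb uu,\kb{u'}{u'})$ such that $\N$ has full rank, $\sigma^u\ne\sigma^{u'}$, and \eqref{eq:crit} holds for all $(u_j,u_j')\in\{(u,u'),(u',u)\}$ and $v_j\perp u_j$. By \eqref{eq:der}, these conditions can be written using matrix square roots and linear equations. Thus $\mathcal I$ is semialgebraic.

We use two facts from \cite{bcr}. The dimension of a semialgebraic set is at most the dimension of its projection plus the largest dimension of a fibre. Projection and Zariski closure do not increase dimension.

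Fix the two input states. Choose phases and an orthonormal basis such that $u=e_1$ and $u'=\cos\theta\,e_1+\sin\theta\,e_2$, with $0<\theta\le\pi/2$. Put
\begin{align}\label{eq:coords}
\rho=\sigma^u,\quad\sigma=\sigma^{u'},\quad X=\N(\kb{e_2}u),\quad X_j=\N(\kb{e_j}u),\quad X_j'=\N(\kb{e_j}{u'})
\end{align}
for $3\le j\le d_A$. Together with the restriction of $\N$ to operators on $\{e_1,e_2\}^\perp$, these are independent affine coordinates on $\mathcal L$. Here $\rho,\sigma$ are Hermitian with unit trace, and $X,X_j,X_j'$ range over the complex space $\mathcal T$ of traceless matrices.

Write $S_t=S_t(\rho,\sigma)$ and $S_t'=S_t(\sigma,\rho)$, and define on $\mathcal T$ the forms
\begin{gather}
q(X)=\int\beta(t)(\Tr XS_t)^2dt,\qquad q'(Y)=\int\beta(t)(\Tr YS_t')^2dt,\\
b(X,Y)=\int\beta(t)\Tr(XS_t)\,\overline{\Tr(YS_t')}\,dt.
\end{gather}
Let $c=\cot\theta$ and $\Delta=\rho-\sigma$. The vector $v'=\sin\theta\,e_1-\cos\theta\,e_2$ is orthogonal to $u'$, and
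\begin{align}
\kb{v'}{u'}=\kb u{e_2}+c\,(\kb uu-\kb{u'}{u'}).
\end{align}
Hence $\N(\kb{v'}{u'})=(X+c\Delta)^\dagger$. Since $S_t'$ is Hermitian, membership in $\mathcal I$ implies
\begin{gather}
q(X)=q'(X+c\Delta)=b(X,X+c\Delta)=0,\label{eq:system}\\
q(X_j)=q'(X_j')=0\qquad(3\le j\le d_A).\label{eq:rest}
\end{gather}

\begin{lemma}\label{lem:codim}
For distinct positive definite states $\rho,\sigma$, the forms $q$ and $q'$ are nonzero. For fixed $c$, the set of triples $(\rho,\sigma,X)$ with such $\rho,\sigma$ that satisfy \eqref{eq:system} has real codimension at least $5$ if $c\ne0$, and at least $3$ if $c=0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:codim}]
See Appendix.
\end{proof}

The equations \eqref{eq:rest} involve separate variables and add $4(d_A-2)$ to the real codimension. Nonorthogonal pairs of pure states form a set of dimension $4d_A-4$, and the fibres of $\mathcal I$ above them have codimension at least $4d_A-3$ in $\mathcal L$. Orthogonal pairs form a set of dimension $4d_A-6$, and their fibres have codimension at least $4d_A-5$. Therefore $\dim\mathcal I<\dim\mathcal L$.

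The projection of $\mathcal I$ to $\mathcal L$, together with the constant channels, thus lies in the zero set of a nonzero polynomial. Let $\N$ lie outside that set. Then $\Ez_1>0$, so the support of an optimal $Q$ contains two inputs with distinct outputs. They violate \eqref{eq:crit}, and Lemma~\ref{lem:crit} gives $\Ez_2>\Ez_1$.
\end{proof}

\subsection{A Channel with Classical Output}
Lemma~\ref{lem:crit} can also be applied to a given channel. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be coplanar unit vectors in $\mathbb R^3$ at mutual angles $2\pi/3$. The noisy trine measurement is the channel
\begin{align}
X\mapsto\sum_{y=1}^3\Tr(\Lambda_yX)\kb yy,\qquad\Lambda_y=\tfrac13(I+\nu\,\mathbf e_y\cdot\PV),\qquad0<\nu<1.
\end{align}
With two messages, entanglement does not improve its exponent \cite{hirche}.

\begin{corollary}
The noisy trine measurement has $k^*=2$ for all sufficiently small $\nu>0$.
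\end{corollary}
\begin{proof}
For inputs with Bloch vectors $\mathbf r,\mathbf r'$, put $a_y=\nu\,\mathbf e_y\cdot\mathbf r$ and $a_y'=\nu\,\mathbf e_y\cdot\mathbf r'$. A Taylor expansion gives, uniformly in the inputs,
\begin{align}\label{eq:trine}
\dd=\frac1{24}\sum_y(a_y-a_y')^2\Big(1-\frac{a_y+a_y'}2\Big)+O(\nu^4).
\end{align}
The uniform distribution on the three Bloch vectors $-\mathbf e_y$ shows that $\Ez_1\ge\nu^2/8+\nu^3/32-O(\nu^4)$.

Suppose that $\Ez_2=\Ez_1$, and take $u,u'$ with distinct outputs in the support of an optimal $Q$. The outputs commute, so $h_{u,u',v}$ is constant in $t$, and \eqref{eq:crit} makes it zero. Thus $u$ is an eigenvector of $\sum_y\sqrt{(1+a_y')/(1+a_y)}\,\Lambda_y$.

The Bloch part of this operator is a vector in the plane of the $\mathbf e_y$. It equals $\frac{\nu^2}4(\mathbf w+O(\nu|\mathbf w|))$, where $\mathbf w\ne0$ is the projection of $\mathbf r'-\mathbf r$ onto that plane. So $\mathbf r$ lies in the plane, within an angle $O(\nu)$ of $\pm\mathbf w$, and the same holds for $\mathbf r'$. It follows that $\mathbf w=\mathbf r'-\mathbf r$, and then that $\mathbf r'=-\mathbf r+O(\nu)$.

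Three vectors cannot be pairwise nearly antipodal, so the support of $Q$ produces only two distinct outputs. Now \eqref{eq:trine} gives $\Ez_1\le\nu^2/8+O(\nu^4)$, a contradiction for small $\nu$.
\end{proof}

\section{Second Result}\label{sec:second}
From now on $\N=\N_\lambda$ with $0<\lambda<1$, and we write
\begin{align}
Z=\sqrt{1-\lambda^2},\qquad D=-\log Z.
\end{align}
Two pure inputs with Bloch vectors $\mathbf r,\mathbf r'$ have affinity $1-p+pZ\ge Z^p$, where $p=(1-\mathbf r\cdot\mathbf r')/2$. If the inputs are i.i.d., then $\EE p=(1-|\EE\mathbf r|^2)/2\le1/2$. The uniform distribution on $\{\ket0,\ket1\}$ attains both bounds, so
\begin{align}
\Ez_1=D/2.
\end{align}
This is the zero-rate reliability of the binary symmetric channel with crossover probability $(1-\lambda)/2$. For this ensemble all the functions $h$ vanish, and Lemma~\ref{lem:crit} gives no information. We use entanglement among many qubits instead.

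\subsection{Fidelity of Superpositions}
For vectors $\psi,\psi'$ that need not be normalized, let $F(\psi,\psi')=\|\sqrt{\sigma^\psi}\sqrt{\sigma^{\psi'}}\|_1$.

\begin{lemma}\label{lem:fid}
The function $F$ is a seminorm in each argument and is multiplicative over tensor products. For unit vectors, $\A\le F$. For single-qubit vectors,
\begin{align}\label{eq:F1}
F(u,v)^2=Z^2\|u\|^2\|v\|^2+\lambda^2|\langle u|v\rangle|^2.
\end{align}
\end{lemma}
\begin{proof}
Let $V$ be a Stinespring isometry of $\N^{\otimes k}$. Uhlmann's theorem \cite{uhlmann} gives $F(\psi,\psi')=\|\Tr_B V\kb\psi{\psi'}V^\dagger\|_1$, which proves the first statement. The second is the inequality $|\Tr X|\le\|X\|_1$. The last follows from $\|\sqrt\rho\sqrt\sigma\|_1^2=\Tr\rho\sigma+2\sqrt{\det\rho\det\sigma}$ for positive $2\times2$ matrices.
\end{proof}

Define the constants
\begin{align}\label{eq:g}
s=\sinh D,\qquad B=\cosh2D,\qquad\kappa=e^{4D},\qquad g=\frac{s^2(\kappa-B^2)}{2B(\kappa^2-B^2)}.
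\end{align}
Since $1<B<e^{2D}$, we have $B<B^2<\kappa$, and hence $g>0$.

\begin{theorem}\label{th:all}
For every $0<\lambda<1$, the qubit depolarizing channel satisfies
\begin{align}\label{eq:gain}
\sup_k\Ez_k\ \ge\ \Ez_1+\frac{2g^2}{D+4g}.
\end{align}
In particular, $k^*(\N_\lambda)<\infty$. The right side can be approached with alphabets of three states.
\end{theorem}

\begin{proof}
We write each letter as a contour integral of product vectors and apply the triangle inequality for $F$. The letter does not depend on the contour, so we may choose a different contour for each competing letter.

\emph{The alphabet.} Let $k$ be even, and put
\begin{align}
L=\frac{s^2}{2(\kappa^2-B^2)},\qquad a=\frac{L\kappa}B,
\end{align}
so that $g=a-LB$. For complex $\xi$ and $\zeta$, let
\begin{align}
u(\xi)=\ket0+\xi\ket1,\qquad v(\zeta)=\tfrac1{\sqrt2}\big(e^{-i\zeta/2}\ket0+e^{i\zeta/2}\ket1\big).
\end{align}
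The three letters are the normalizations of $\alpha_0$, $\alpha_1=P_X^{\otimes k}\alpha_0$ and $\gamma$, where
\begin{align}
\alpha_0&=\sqrt{\frac{k\kappa}{2\pi}}\int_{\mathbb R}e^{k\kappa\xi^2/2}\,u(\xi)^{\otimes k}\,dy,&&\xi=x+iy,\label{eq:alpha}\\
\gamma&=\frac1{2\pi}\int_{-\pi}^\pi e^{ka\cos2\zeta}\,v(\zeta)^{\otimes k}\,d\phi,&&\zeta=\phi-iz.\label{eq:gamma}
\end{align}
Both integrands are entire. The first has Gaussian decay in $y$, and the second is $2\pi$-periodic because $k$ is even. By Cauchy's theorem, the integrals do not depend on the real numbers $x$ and $z$. The substitution $\phi\mapsto-\phi$ at $z=0$ shows that $P_X^{\otimes k}\gamma=\gamma$.

\emph{Norms.} The coefficient of $\ket0^{\otimes k}$ in $\alpha_0$ is $1$, so $\|\alpha_0\|=\|\alpha_1\|\ge1$. Taking the inner product of $\gamma$ with $v(0)^{\otimes k}$ and keeping only $|\phi|\le k^{-1/2}$ gives
\begin{align}\label{eq:normgamma}
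\|\gamma\|\ge\frac1{2\pi}\int_{-\pi}^\pi e^{ka\cos2\phi}\cos^k(\phi/2)\,d\phi\ge\frac7{8\pi\sqrt k}\,e^{(k-2)a}.
\end{align}

\emph{The pair $(\alpha_0,\alpha_1)$.} Take $x=0$ for both vectors, and let $\kappa_0=2Z^{-2}-1<Z^{-4}=\kappa$. By \eqref{eq:F1} and $(y-y')^2\le2y^2+2y'^2$,
\begin{align}
F\big(u(iy),P_Xu(iy')\big)^2&=Z^2(1+y^2)(1+y'^2)+\lambda^2(y-y')^2\notag\\
&\le Z^2(1+\kappa_0y^2)(1+\kappa_0y'^2)\le Z^2e^{\kappa_0(y^2+y'^2)}.
\end{align}
Lemma~\ref{lem:fid} and two Gaussian integrals now give
\begin{align}\label{eq:F01}
F(\alpha_0,\alpha_1)\le\frac\kappa{\kappa-\kappa_0}\,Z^k.
\end{align}

\emph{The pair $(\alpha_0,\gamma)$.} Take $z=D$. By \eqref{eq:F1},
\begin{align}
F\big(u(\xi),v(\phi-iD)\big)^2&=\frac Z2\Big[(1+Z^2)(1+|\xi|^2)+\lambda^2\big|1+\bar\xi e^{i\phi}/Z\big|^2\Big]\notag\\
&=Z\big[1+2s(x\cos\phi+y\sin\phi)+B(x^2+y^2)\big].
\end{align}
Bound the last bracket using $1+w\le e^w$, and integrate over $y$ in \eqref{eq:alpha}. For every real $x$,
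\begin{align}
F\big(\alpha_0,v(\phi-iD)^{\otimes k}\big)\le\sqrt{\frac\kappa{\kappa-B}}\,Z^{k/2}\exp\Big\{k\Big[\frac{\kappa+B}2x^2+sx\cos\phi+\frac{s^2\sin^2\phi}{2(\kappa-B)}\Big]\Big\}.
\end{align}
For each $\phi$, choose $x=-s\cos\phi/(\kappa+B)$. The bracket becomes
\begin{align}
\frac{s^2\sin^2\phi}{2(\kappa-B)}-\frac{s^2\cos^2\phi}{2(\kappa+B)}=L(B-\kappa\cos2\phi).
\end{align}
On this contour, the weight in \eqref{eq:gamma} has modulus $e^{kaB\cos2\phi}=e^{kL\kappa\cos2\phi}$. The dependence on $\phi$ cancels, and the triangle inequality gives
\begin{align}\label{eq:F0g}
F(\alpha_0,\gamma)\le\sqrt{\frac\kappa{\kappa-B}}\,Z^{k/2}e^{kLB}.
\end{align}
The channel commutes with bit flips, so the same bound holds for $(\alpha_1,\gamma)$.

\emph{The ensemble.} After normalization, \eqref{eq:normgamma}, \eqref{eq:F01} and \eqref{eq:F0g} give, for fixed $\lambda$ and $k\to\infty$,
\begin{align}
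\dd(\alpha_0,\alpha_1)\ge kD-O(1),\qquad\dd(\alpha_j,\gamma)\ge k\Big(\frac D2+g\Big)-O(\log k).
\end{align}
Give $\gamma$ probability $w$ and each $\alpha_j$ probability $(1-w)/2$. Then
\begin{align}
\Ez_k\ge\frac{(1-w)^2}2D+2w(1-w)\Big(\frac D2+g\Big)-o(1)=\frac D2+2gw-\frac{D+4g}2w^2-o(1).
\end{align}
The choice $w=2g/(D+4g)$ proves \eqref{eq:gain}.
\end{proof}

\subsection{Note on the Alphabet}
The letters $\alpha_0$ and $\alpha_1$ are spin-squeezed versions \cite{ku} of $\ket0^{\otimes k}$ and $\ket1^{\otimes k}$. The idea that squeezing retains an advantage under independent noise comes from quantum metrology \cite{uk,dkg}. With $a=0$ and $\kappa\to\infty$, the alphabet consists of those two product states and a Dicke state, and the calculation above gives exactly $g=0$. The squeezing and the phase weight in \eqref{eq:gamma} together turn this tie into a strict gain.

\section{Third Result}\label{sec:third}
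Long blocks cannot be avoided when the depolarizing channel is very noisy.

\begin{theorem}\label{th:threshold}
There are absolute constants $c_0,\lambda_0>0$ such that the qubit depolarizing channel satisfies the following.
\begin{enumerate}
\item If $k\lambda^2\le c_0$, then $\Ez_k=\Ez_1=-\frac14\log(1-\lambda^2)$.
\item If $\lambda<\lambda_0$ and $k=\lceil80\lambda^{-2}\rceil$, then $\Ez_k>\Ez_1$.
\end{enumerate}
Hence $k^*(\N_\lambda)=\Theta(\lambda^{-2})$ as $\lambda\to0$.
\end{theorem}

We prove the two parts in turn.

\subsection{Short Blocks}
The first part rests on a bound for the distance between arbitrary entangled states in terms of their single-qubit marginals.

\begin{lemma}\label{lem:plotkin}
There is an absolute constant $c_0>0$ with the following property. Let $k\lambda^2\le c_0$, and let $\psi,\psi'$ be pure $k$-qubit states whose marginals have Bloch vectors $\mathbf r_i,\mathbf r_i'$. Then
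\begin{align}\label{eq:plotkin}
\dd(\psi,\psi')\le D\sum_{i=1}^k\frac{1-\mathbf r_i\cdot\mathbf r_i'}2.
\end{align}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

If $\psi,\psi'$ are i.i.d., then $\EE[\mathbf r_i\cdot\mathbf r_i']=|\EE\mathbf r_i|^2\ge0$. Averaging \eqref{eq:plotkin}, as in the proof of the Plotkin bound, gives $\Ez_k\le D/2=\Ez_1$. This proves the first part.

\subsection{Blocks of Length $\lceil80\lambda^{-2}\rceil$}
Let $\ket w$ be the normalized uniform superposition of all $k$-bit strings of weight $w$. The operators $J_Z=\sum_iP_{Z,i}$ and $J_X=\sum_iP_{X,i}$ act as
\begin{align}\label{eq:J}
J_Z\ket w=(k-2w)\ket w,\quad J_X\ket w=\sqrt{(w+1)(k-w)}\ket{w+1}+\sqrt{w(k-w+1)}\ket{w-1}.
\end{align}
Consider the state $\chi=(6\ket0-3\ket2+\ket4)/\sqrt{46}$. Its mean weight is $\bar w=11/23$. Moreover, $\langle J_X\rangle=0$ and $\langle J_X^2\rangle=vk+O(1)$, where
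\begin{align}
v=\frac{90-36\sqrt2-12\sqrt3}{46}<\frac25.
\end{align}
We use four equiprobable letters, obtained by rotating every qubit of $\chi$ about the $Y$ axis through $0,\pi/2,\pi,3\pi/2$.

Take two distinct letters $\psi,\psi'$, and let $\mathbf n,\mathbf n'$ be the images of the $Z$ axis under their rotations. Put $p=(1-\mathbf n\cdot\mathbf n')/2\in\{\frac12,1\}$. Let $\mathbf m$ be the unit vector along $\mathbf n-\mathbf n'$, and let $T=(e^{-h\,\mathbf m\cdot\PV})^{\otimes k}$ with $\tanh h=\sqrt p\,\lambda$. By the Cauchy--Schwarz inequality,
\begin{align}
\A(\psi,\psi')^2\le\Tr[\sigma^\psi T]\,\Tr[\sigma^{\psi'}T^{-1}].
\end{align}
The channel is self-adjoint, and
\begin{align}
\N_\lambda(e^{-h\,\mathbf m\cdot\PV})=\sqrt{\frac{1-p\lambda^4}{1-p\lambda^2}}\;e^{-\eta\,\mathbf m\cdot\PV},\qquad\tanh\eta=\sqrt p\,\lambda^2.
\end{align}
In the frame of $\psi$, the vector $\mathbf m$ is $(\pm\sqrt{1-p},0,\sqrt p)$. The same is true of $-\mathbf m$ in the frame of $\psi'$. The sign does not matter, since $P_Z^{\otimes k}\chi=\chi$. The two traces are therefore equal, and
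\begin{align}\label{eq:test}
\dd(\psi,\psi')\ge k\Big[\frac12\log\frac{1-p\lambda^2}{1-p\lambda^4}+\eta\sqrt p\Big]-\log\langle\chi|e^{-\eta J}|\chi\rangle,
\end{align}
where $J=\sqrt p\,(J_Z-k)+\sqrt{1-p}\,J_X$. The bracket equals $pD+\frac14p(1-p)\lambda^4+O(\lambda^6)$.

By \eqref{eq:J}, in the state $\chi$ we have
\begin{align}
\langle J\rangle=-2\sqrt p\,\bar w,\qquad\langle J^2\rangle=(1-p)vk+O(1),\qquad\langle J^4\rangle=O(k^2).
\end{align}
For our choice of $k$, the operator $\eta J$ is bounded uniformly in $\lambda$. The remainder after expanding $\langle e^{-\eta J}\rangle$ to second order is thus $O(\eta^3k^{3/2})=O(\lambda^3)$. Substituting in \eqref{eq:test},
\begin{align}
\dd(\psi,\psi')\ge kpD+\frac{1-2v}4\,p(1-p)\,k\lambda^4-2p\bar w\lambda^2-O(\lambda^3).
\end{align}
This also holds for equal letters, with $p=0$. Over the ensemble, $\EE p=\frac12$ and $\EE[p(1-p)]=\frac18$. Since $k\lambda^2\ge80$ and $1-2v>\frac15$,
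\begin{align}
k(\Ez_k-\Ez_1)\ge\Big(\frac12-\frac{11}{23}\Big)\lambda^2-O(\lambda^3).
\end{align}
The right side is positive for small $\lambda$, which completes the proof of Theorem~\ref{th:threshold}.\hfill$\square$

\section{Numerical Results}
The binary examples in \cite{cf} use qubit output states of a common purity $\mu$. These are outputs of $\N_\lambda$ on pure inputs, with $\lambda^2=2\mu-1$. Table~\ref{tab:gain} evaluates \eqref{eq:g} and \eqref{eq:gain} for several purities. The first row is an entanglement-breaking channel. The guaranteed gains are small. We chose $\kappa$ and the alphabet to obtain a single formula for all $\lambda$, and did not optimize them.

\begin{table}[htbp]
\centering
\caption{Zero-rate reliability of separable codes and the gain guaranteed by Theorem~\ref{th:all}, in nats per channel use}\label{tab:gain}
\begin{tabular}{ccccc}
\hline
$\mu$&$\lambda^2$&$\Ez_1$&$g$&$2g^2/(D+4g)$\\
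\hline
$0.55$&$0.1$&$0.0263$&$6.0\cdot10^{-4}$&$1.3\cdot10^{-5}$\\
$0.70$&$0.4$&$0.1277$&$6.8\cdot10^{-3}$&$3.3\cdot10^{-4}$\\
$0.80$&$0.6$&$0.2291$&$8.7\cdot10^{-3}$&$3.1\cdot10^{-4}$\\
$0.90$&$0.8$&$0.4024$&$4.5\cdot10^{-3}$&$5.0\cdot10^{-5}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For almost every quantum channel, the expurgated exponent of the best induced CQ channel is not the zero-rate reliability. Entangling pairs of channel uses already exceeds it, and a typical random code collects the gain at low positive rates. The qubit depolarizing channel has a gain at every $0<\lambda<1$, but as $\lambda\to0$ the gain first appears at block lengths of order $\lambda^{-2}$. Neither additivity of the capacity nor a check of any fixed number of channel uses can therefore certify that product codewords are optimal at low rates.

We have not determined the zero-rate reliability with unrestricted entanglement. We also do not know whether $k^*(\N_\lambda)$ diverges as $\lambda\to1$, or whether the first part of Theorem~\ref{th:threshold} persists when each codeword may use its own partition into blocks.

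\section*{Appendix}
\subsection{Proof of Lemma~\ref{lem:root}}
Fix a $k$-block code and a POVM. The error probability is linear in each codeword, so we may replace each codeword by a pure component that is a product over the blocks, without increasing the error.

Let $\varepsilon>0$. By compactness and positive definiteness, there is a finite alphabet such that every unit vector $\psi\in\mathcal H_A^{\otimes k}$ has a representative $\hat\psi$ with $\sigma^{\hat\psi}\le e^{k\varepsilon}\sigma^\psi$. Replacing every block by its representative multiplies the error probability by at most $e^{n\varepsilon}$. The result is a code for a finite CQ channel with no orthogonal outputs. Dalai's theorem, stated in Section~I-A, and monotonicity in $R$ give $E^{(k)}(R)\le\Ez_k+\varepsilon$. This proves the first part.

For the second part we follow \cite{cf}. By continuity, there is a finitely supported $Q$ with $\bar\dd(Q)>kE$. Holevo \cite[Eq.~(7)]{holevo} showed that, for any output states $\sigma_1,\dots,\sigma_M$, some POVM has conditional error probabilities at most $\sum_{m'\ne m}\Tr\sqrt{\sigma_m}\sqrt{\sigma_{m'}}$. Hence, for $r\ge1$,
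\begin{align}
\EE\big[P_{\rm e}(\mathcal C_n)^{1/r}\big]\le M_n^{2-1/r}e^{-NE_{\rm x}(r,Q)/r},\qquad E_{\rm x}(r,Q)=-r\log\sum_{\psi,\psi'}Q(\psi)Q(\psi')\A(\psi,\psi')^{1/r}.
\end{align}
By Markov's inequality and the Borel--Cantelli lemma, $P_{\rm e}(\mathcal C_n)^{1/r}$ almost surely exceeds $N^2$ times this bound only finitely often. The lower limit of the exponent is therefore almost surely at least $E_{\rm x}(r,Q)/k-(2r-1)R$. Since $E_{\rm x}(r,Q)\to\bar\dd(Q)$ as $r\to\infty$, it suffices to choose $r$ large and then $R_0$ small.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:codim}}
The function $x\mapsto\Tr\sqrt{\rho-x\Delta}\sqrt\sigma$ is concave on $[0,1]$. It is less than $1$ at $x=0$ and equals $1$ at $x=1$, so its derivative at $0$ is positive. By \eqref{eq:der}, the real function $t\mapsto\Tr\Delta S_t$ is not identically zero. Hence $q(\Delta)>0$, and by symmetry $q'(\Delta)>0$.

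Call $(\rho,\sigma)$ \emph{regular} if $q$ and $q'$ have rank at least $3$ and $b\ne0$. We claim that the irregular pairs have codimension at least $1$. They form a semialgebraic set, and the coefficients of the three forms are real-analytic on the connected set of positive definite pairs. It therefore suffices to satisfy each requirement at one pair.

For distinct commuting states, $S_t$ and $S_t'$ are constant in $t$ and are not multiples of $I$, so $b\ne0$. Next, on Hermitian matrices, $q(X)$ is the squared $L^2(\beta)$ norm of the real function $t\mapsto\Tr XS_t$. So the rank of $q$ is the dimension of the space of functions obtained as $X$ ranges over $\mathcal T$. Take $\rho$ diagonal with $\rho_{11}\ne\rho_{22}$, and take $\sigma$ close to a different diagonal state, with $(\sqrt\sigma)_{12}\ne0$. A suitable diagonal $X$ gives a nonzero constant function. The matrices $\kb12$ and $\kb21$ give nonzero multiples of $(\rho_{11}/\rho_{22})^{\pm it}$. The rank of $q$ is thus at least $3$. Exchanging the states deals with $q'$, and the claim follows.

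Now fix any $\rho\ne\sigma$, and define the complex variety
\begin{align}
V=\begin{cases}\{X\in\mathcal T:q(X)=q'(X+c\Delta)=0\},&c\ne0,\\ \{X\in\mathcal T:q(X)=0\},&c=0.\end{cases}
\end{align}
For $c=0$, its real codimension is $2$. For $c\ne0$, every nonconstant factor of $q$ vanishes at $X=0$, whereas $q'(c\Delta)\ne0$. The two polynomials have no common factor, so every irreducible component of $V$ has complex codimension $2$, that is, real codimension $4$. Together with the claim, this settles the irregular pairs. For regular pairs, we must show that the equation $b(X,X+c\Delta)=0$ lowers the real dimension of each irreducible component $V_0$ of $V$.

For a regular pair, $q$ and $q'$ are irreducible. We first check that $V_0$ and $V_0+c\Delta$ each span $\mathcal T$. For $c=0$, this holds because an irreducible quadric lies in no hyperplane. For $c\ne0$, suppose that $V_0$ lies in a linear hyperplane $H$. The set $H\cap\{q=0\}$ is a cone of pure complex codimension $2$, so $V_0$ is one of its components. Then $V_0$ is itself a cone and contains $0$, which contradicts $q'(c\Delta)\ne0$. Exchanging $q$ and $q'$ gives the same conclusion for $V_0+c\Delta$.

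Suppose that $b(X,X+c\Delta)$ vanishes on a subset of $V_0$ of full real dimension. It then vanishes on a connected smooth open patch $U\subset V_0$. The function $b(X,Y+c\Delta)$ is holomorphic in $X$ and antiholomorphic in $Y$, and it vanishes on the diagonal of $U\times U$. Comparing power series shows that it vanishes on $U\times U$. Since $U$ is Zariski dense in $V_0$, it vanishes on $V_0\times V_0$. The spanning property then gives $b=0$, contrary to regularity.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:plotkin}}
Let $K=k\lambda^2$, which we take below a small absolute constant, at most $1/4$. All constants in $O(\cdot)$ below are absolute. Let $\tau$ be the trace normalized so that $\tau(I)=1$, and let $\|X\|_m=\tau(|X|^m)^{1/m}$.

Write $\mathbf r_i=(1-2\epsilon_i)\mathbf n_i$ with $|\mathbf n_i|=1$ and $0\le\epsilon_i\le\frac12$, and use primes for the quantities belonging to $\psi'$. Let $\theta_i$ be the angle between $\mathbf n_i$ and $\mathbf n_i'$, and put
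\begin{align}
p_i=\frac{1-\mathbf r_i\cdot\mathbf r_i'}2,\qquad\Sigma=\sum_i\big[\lambda^2(\epsilon_i+\epsilon_i')+\lambda^4\sin^2\theta_i\big].
\end{align}
Let $\pi$ be the product of the marginals of $\psi$. The outputs of $\psi$ and $\pi$, rescaled by $2^k$, are
\begin{align}
\varrho=2^k\sigma^\psi,\qquad\omega=\bigotimes_i\omega_i,\qquad\omega_i=I+\lambda\,\mathbf r_i\cdot\PV.
\end{align}
Set $\A_i=\tau(\sqrt{\omega_i}\sqrt{\omega_i'})$ and $\A_0=\prod_i\A_i$. We will show that, for an absolute constant $c_1>0$,
\begin{align}\label{eq:goal}
\A_0\ge Z^{\sum_ip_i}+c_1\Sigma,\qquad\A(\psi,\psi')\ge\A_0-O(\sqrt K\,\Sigma).
\end{align}
For small $K$, these two inequalities imply \eqref{eq:plotkin}.

\emph{Step 1: the product of the marginals.} Let $\ell_0+\ell_1x$ be the chord of $\sqrt{1+\lambda x}$ on $[-1,1]$. Then $\ell_0^2+\ell_1^2=1$ and $\ell_0^2-\ell_1^2=Z$. Since $\lambda\le\frac12$, the second derivative of $\sqrt{1+\lambda x}$ is at most $-\lambda^2/8$, so the function exceeds its chord by at least $\lambda^2(1-x^2)/16$. Therefore
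\begin{align}
\sqrt{\omega_i}\ge\ell_0I+\ell_1\mathbf r_i\cdot\PV+\tfrac18\lambda^2\epsilon_iI\ge0,\qquad\A_i\ge1-p_i+p_iZ+\tfrac18\ell_0\lambda^2(\epsilon_i+\epsilon_i').
\end{align}
The second derivative of $p\mapsto Z^p$ is at least $ZD^2$ on $[0,1]$, so $1-p+pZ\ge Z^p+\frac12ZD^2p(1-p)$. Also $D\ge\lambda^2/2$ and $4p_i(1-p_i)\ge\sin^2\theta_i$. Hence $\A_i/Z^{p_i}$ exceeds $1$ by at least a constant times the $i$th term of $\Sigma$. Multiplying over $i$ and using $Z^k\ge1-K$ proves the first inequality in \eqref{eq:goal}.

\emph{Step 2: the size of the correlations.} Expand $\delta=\varrho-\omega$ in Pauli strings $P$, of weight $|P|$:
\begin{align}
\delta=\sum_P\lambda^{|P|}\delta_PP,\qquad\delta_P=\langle\psi|P|\psi\rangle-\Tr\pi P.
\end{align}
We have $\delta_P=0$ for $|P|\le1$. Let $T$ be the support of $P$. The marginals of $\psi$ and $\pi$ on $T$ both have overlap at least $1-\sum_{i\in T}\epsilon_i$ with the pure product state whose Bloch vectors are $\mathbf n_i$. Each is therefore within $2(\sum_{i\in T}\epsilon_i)^{1/2}$ of that state in the usual trace norm, and $\delta_P^2\le16\sum_{i\in T}\epsilon_i$.

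The hypercontractive inequality of Montanaro and Osborne \cite{mo} states that $\|\sum_Px_PP\|_4^2\le\sum_P3^{|P|}x_P^2$ for real $x_P$. There are $3^{|T|}$ strings with support $T$, so
\begin{align}\label{eq:delta}
\|\delta\|_4^2\le144\lambda^2\big[(1+9\lambda^2)^{k-1}-1\big]\sum_i\epsilon_i=O(K\Sigma).
\end{align}

\emph{Step 3: linearization of the affinity.} Put $Y=\sqrt\varrho-\sqrt\omega$ and $W=\sqrt\varrho+\sqrt\omega$, so that $2\delta=YW+WY$. In an eigenbasis of $Y$, with eigenvalues $y_j$, this gives $\delta_{jj}=y_jW_{jj}$. Since $W_{jj}\ge(\sqrt\omega)_{jj}\ge1/(\omega^{-1/2})_{jj}$, we have $|y_j|\le|\delta_{jj}|(\omega^{-1/2})_{jj}$. Taking the diagonal of a matrix does not increase its Schatten norms, so H\"older's inequality gives
\begin{align}\label{eq:Y}
\tau(Y^2G)\le\|\delta\|_4^2\,\|\omega^{-1/2}\|_8^2\,\|G\|_4\qquad\text{for all }G\ge0.
\end{align}
Here $\|\omega^{-1/2}\|_8=O(1)$, because $\tau(\omega_i^{-4})=1+O(\lambda^2)$.

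Write $S_t=S_t(\omega,\omega')=\bigotimes_iS_{i,t}$, where $S_{i,t}=s_iI+\mathbf s_i\cdot\PV$. In the eigenbasis of $\mathbf n_i\cdot\PV$, the diagonal entries of $S_{i,t}$ are $1+O(\lambda)$ and the off-diagonal entries are $O(\lambda\sin\theta_i)$, uniformly in $t$. In particular, $|\mathbf s_i|=O(\lambda)$. Moreover,
\begin{align}
s_i+\lambda\,\mathbf s_i\cdot\mathbf r_i=\tau(\omega_iS_{i,t})=\A_i\in[Z,1],
\end{align}
so $s_i=1+O(\lambda^2)$. Thus $\tau(S_{i,t}^4)=1+O(\lambda^2)$ and $\|S_t\|_4=O(1)$. By \eqref{eq:delta} and \eqref{eq:Y}, both $\tau(Y^2)$ and $\tau(Y^2S_t)$ are $O(K\Sigma)$.

Since $\sqrt\omega\,Y+Y\sqrt\omega=\delta-Y^2$, equation \eqref{eq:der} gives
\begin{align}
\tau(Y\sqrt{\omega'})=\frac12\int\beta(t)\,\tau[(\delta-Y^2)S_t]\,dt.
\end{align}
The same statements hold with $\psi$ and $\psi'$ exchanged, and $|\tau(YY')|\le\|Y\|_2\|Y'\|_2$. Expanding $\A(\psi,\psi')=\tau[(\sqrt\omega+Y)(\sqrt{\omega'}+Y')]$, we obtain
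\begin{align}\label{eq:lin}
\A(\psi,\psi')=\A_0+\frac12\int\beta(t)\big[\tau(\delta S_t)+\tau(\delta'S_t')\big]dt+O(K\Sigma).
\end{align}

\emph{Step 4: the linear term.} Fix $t$. Let $L_i$ map the $-1$ eigenvector of $\mathbf n_i\cdot\PV$ on qubit $i$ to its $+1$ eigenvector, and annihilate the latter. Then $\|L_i\psi\|^2=\epsilon_i$ and $\langle\psi|L_i|\psi\rangle=0$.

The operator $\N_\lambda(S_{i,t})=s_iI+\lambda\,\mathbf s_i\cdot\PV$ is a positive multiple of $\exp(\eta_i\mathbf s_i\cdot\PV)$ for some $\eta_i=O(\lambda)$. It is therefore a positive multiple of $e^{H_i}$, where
\begin{align}
H_i=b_iL_i^\dagger+\bar b_iL_i+z_i(L_i^\dagger L_i-\epsilon_i),\qquad b_i=O(\lambda^2\sin\theta_i),\qquad z_i=O(\lambda^2),
\end{align}
and $z_i$ is real. Let $H=\sum_iH_i$. Since $\N_\lambda$ is self-adjoint and $\tau(\omega S_t)=\A_0$,
\begin{align}\label{eq:ratio}
\tau(\delta S_t)=\A_0\Big(\frac{\langle e^H\rangle_\psi}{\langle e^H\rangle_\pi}-1\Big).
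\end{align}
The operator $H$ has zero mean in both states and operator norm $O(K)$. In both states, therefore,
\begin{align}\label{eq:expH}
\langle e^H\rangle=1+\tfrac12(1+O(K))\langle H^2\rangle.
\end{align}
Put $V=\sum_i|b_i|^2=O(\Sigma)$. In the product state,
\begin{align}
\langle H^2\rangle_\pi=V+\sum_iz_i^2\epsilon_i(1-\epsilon_i)=V+O(K\Sigma).
\end{align}

It remains to show that entanglement cannot lower this variance by much. Let $L=\sum_i\bar b_iL_i$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align}
\|(H-L^\dagger)\psi\|\le\sum_i(|b_i|+|z_i|)\sqrt{\epsilon_i}=O\Big(\lambda^2\sqrt{k\textstyle\sum_i\epsilon_i}\Big)=O(\sqrt{K\Sigma}).
\end{align}
On the other hand,
\begin{align}
\|L^\dagger\psi\|^2\ge\langle\psi|[L,L^\dagger]|\psi\rangle=\sum_i|b_i|^2(1-2\epsilon_i)=V-O(K\Sigma).
\end{align}
Hence $\|H\psi\|\ge\sqrt V-O(\sqrt{K\Sigma})$, and so $\langle H^2\rangle_\psi\ge V-O(\sqrt K\,\Sigma)$. By \eqref{eq:ratio} and \eqref{eq:expH}, $\tau(\delta S_t)\ge-O(\sqrt K\,\Sigma)$ uniformly in $t$. The same bound holds for $\tau(\delta'S_t')$. Substituting in \eqref{eq:lin} proves the second inequality in \eqref{eq:goal}.\hfill$\square$

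\end{document}
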